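# Adaptive Iterative Soft-Thresholding with the Median Absolute Deviation: A Sharp Condition for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Iterative Soft-Thresholding Algorithm (ISTA) with the median absolute deviation (MAD) sets its threshold to $\gamma$ times a median, and so needs no knowledge of the noise level. Feng and Selesnick showed that its fixed points are LASSO solutions and that it converges near a stable one. They left global convergence open. We prove it for noisy $k$-sparse recovery with an $M\times N$ Gaussian matrix, when $\gamma^2\gtrsim\log(eN/k)$ and $M\gtrsim k\gamma^2$. Outside an event of probability $Ce^{-cM/(k\gamma^2)}+Ce^{-ck\gamma^2}$, exactly one fixed point has a positive threshold, and the iteration converges to it linearly from sparse initial points. This includes the optimal order $k\log(eN/k)$ of measurements. We also show that the term $e^{-cM/(k\gamma^2)}$ is unavoidable. In particular, when $k$, $M$ and $N$ grow proportionally, the probability of non-convergence can stay bounded away from zero.

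## I. Introduction

A basic task in signal processing and statistics is to estimate a $k$-sparse vector $x^\natural\in\mathbb R^N$ from
$$y=Ax^\natural+w,\qquad A\in\mathbb R^{M\times N},\quad w\sim\mathcal N(0,\sigma^2I).\tag{1}$$
The LASSO [2] does so by minimizing
$$\tfrac12\|y-Ax\|^2+\lambda\|x\|_1,\tag{2}$$
and ISTA [3] computes a minimizer. A good $\lambda$ depends on the unknown $\sigma$. The adaptive ISTA with the MAD therefore re-estimates it at every step. With $g(x)=A^T(y-Ax)$, step size $\mu>0$ and $\gamma>1$, the iteration is
$$x^{t+1}=\operatorname{soft}\big(x^t+\mu g(x^t),\,\mu\lambda_t\big),\qquad \lambda_t=\gamma\operatorname{med}\big|x^t/\mu+g(x^t)\big|.\tag{3}$$
Here $\operatorname{soft}(z,\theta)=\operatorname{sign}(z)(|z|-\theta)_+$. As in [1], the median is attained at an index. We take it to be the $R$-th smallest entry, where $R=\lceil N/2\rceil$.

The main theorem of Feng and Selesnick [1] says that every fixed point of (3) solves (2) for some $\lambda$. They also show that fixed points can be multiple or unstable, and that convergence is linear near a stable one. They ask for a global guarantee, and for assumptions under which $\gamma$ nearly determines $\lambda$.

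Global results exist for other thresholding strategies (Table I). Rules that keep a prescribed number of entries converge linearly to the signal without noise, and to an error ball with noise [4], [5]. Ndaoud [6] reaches the minimax error without knowing $k$ or $\sigma$, by selecting one iterate of hard thresholding. For approximate message passing (AMP), convergence to a LASSO solution is proved in [7], [8] after letting the dimension tend to infinity. These results do not decide whether (3) converges on a noisy problem of finite size.

**Table I. Guarantees for adaptive thresholding with noise**

| Strategy | Design | Guarantee |
|---|---|---|
| Prescribed sparsity [5] | Restricted isometry | Reaches an error ball |
| Decreasing hard threshold [6] | Restricted isometry | Reaches the minimax error |
| AMP [7], [8] | Gaussian | Converges in the large-system limit |
| MAD [1] | Arbitrary | LASSO fixed points, local convergence |
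| MAD, this paper | Gaussian | Unique fixed point with positive threshold, global linear convergence, matching converse |

The difficulty is that the median is a single coordinate. Changing the threshold by $\Delta$ moves the solution by about $\sqrt k\,\Delta$. A restricted isometry constant $\delta$ bounds the response of one coordinate only by $\delta\sqrt k\,\Delta$, so a direct contraction argument needs $M\gtrsim k^2$.

Our contributions are as follows.

1. We prove existence, uniqueness and global linear convergence with the optimal order of Gaussian measurements, without a lower bound on the nonzero entries of the signal (Theorem 1).
2. We prove a matching lower bound on the probability that the iteration does not converge (Theorem 2).
3. As the main tool, we show that the states reachable under arbitrary threshold sequences form a set whose normalized entropy is bounded independently of dimension and step size (Lemma 4).

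Several ingredients come from earlier work. Keeping iterates sparse in order to use restricted isometry is the method of [6], [9]. Conditioning on the active set and signs is standard in selective inference [10], [11]. Rice-type formulas were applied to the LASSO in [12], and to one-column crossings along its path in [13].

## II. Property of the Fixed Points

### A. Fixed Point Condition

**Definition 1.** A fixed point $x^*$ of (3) is *proper* if its threshold $\lambda^*$ is positive.

The forward implication below is [1, Theorem 1]. We also need its converse.

**Proposition 1.** *A vector $x$ is a fixed point with threshold $\lambda>0$ if and only if it minimizes (2) and $\lambda=\gamma\operatorname{med}|g(x)|$. A proper fixed point exists if the LASSO solution at some $\lambda_0>0$ has $\gamma\operatorname{med}|g|\ge\lambda_0$.*

*Proof.* The equation $x=\operatorname{soft}(x+\mu g,\mu\lambda)$ is the optimality condition of (2). It implies $|g|=\min(|x/\mu+g|,\lambda)$ entrywise. Since $\lambda/\gamma<\lambda$, the median of $|g|$ equals $\lambda/\gamma$ exactly when that of $|x/\mu+g|$ does.

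Along the LASSO path, $g$ is a continuous function of $\lambda$ [14], and it is constant for large $\lambda$. The intermediate value theorem gives the second claim. ∎

**Remark 1.** If $M\le N/2$, every $M$-sparse solution of $Ax=y$ is a fixed point with zero threshold. Hence uniqueness must refer to proper fixed points, and a convergence theorem must restrict the initial point.

For almost every $A$, LASSO solutions are unique and have linearly independent active columns [14]. Let a proper fixed point have support $\mathcal I$, signs $s$, median index $j_*\notin\mathcal I$, and $\epsilon=\operatorname{sign}g_{j_*}(x^*)$. We call $(\mathcal I,s,j_*,\epsilon)$ its *type*. Put $G=A_{\mathcal I}^TA_{\mathcal I}$ and $u=A_{\mathcal I}G^{-1}s$, and let $p$ be the component of $y$ orthogonal to the range of $A_{\mathcal I}$. Then
$$x^*_{\mathcal I}=G^{-1}(A_{\mathcal I}^Ty-\lambda^*s),\qquad r:=y-Ax^*=p+\lambda^*u,\qquad A_{j_*}^Tp=\lambda^*\big(\epsilon/\gamma-A_{j_*}^Tu\big).\tag{4}$$
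For almost every $(A,y)$, each type thus gives at most one candidate, determined by $(y,A_{\mathcal I},A_{j_*})$. Varying the other columns shows that, almost everywhere, there are no ties: $j_*$ is unique, and $|g_j(x^*)|<\lambda^*$ outside $\mathcal I$. We assume these properties from now on.

### B. Stability of the Fixed Points

Near $x^*$, one step produces a vector supported on $\mathcal I$. Each further step near $x^*$ multiplies $(x^t-x^*)_{\mathcal I}$ by the Jacobian found in [1],
$$Q=I-\mu G+\mu\gamma\epsilon\,sA_{j_*}^TA_{\mathcal I}.\tag{5}$$
We call $x^*$ *unstable* if $Q$ has an eigenvalue of modulus greater than one.

**Proposition 2.** *Fix $x^0,\mu,\gamma$. For almost every $(A,y)$, the iterates do not converge to an unstable proper fixed point.*

*Proof.* Each step has the form $x\mapsto P(x+\mu g(x))$, where $P$ belongs to a finite set of matrices independent of $(A,y)$. Fix a type and a sequence of $t$ such matrices. The resulting formulas for $x^*$ and $x^t$ are affine in $y$.

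Replacing $y$ by $y+A_{\mathcal I}v$ adds $v$ to $x^*_{\mathcal I}$, by (4). It adds $\Pi(A)v$ to $x^t_{\mathcal I}$, where $\Pi$ is a polynomial matrix with $\Pi(0)=0$. So $I-\Pi(A)$ is invertible for almost every $A$, and the map $y\mapsto(x^t-x^*)_{\mathcal I}$ is onto.

In the unstable case, $\{d:Q^nd\to0\}$ is a proper subspace that does not depend on $y$. The map avoids it for almost every $y$, whereas convergence requires entering it. A countable union completes the proof. ∎

## III. Convergence Analysis of Adaptive ISTA with the MAD

Let $M\le N$, and let $A$ have independent $\mathcal N(0,1/M)$ entries, independent of $w$. Let $\sigma>0$, and let $x^\natural$ be any fixed vector with at most $k$ nonzero entries, where $1\le k\le N$. Fix $B\ge1$ and assume
$$\gamma^2\ge C_0\log(eN/k),\qquad L:=\frac{M}{k\gamma^2}\ge C_0.\tag{6}$$
The constant $C_0$ is sufficiently large and depends only on $B$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

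**Theorem 1.** *Let $0<\mu\le1$. With probability at least $1-Ce^{-cL}-Ce^{-ck\gamma^2}$, the following hold.*

1. *There is exactly one proper fixed point $x^*$. It satisfies*
$$\|x^*\|_0\le Ck,\qquad\|x^*-x^\natural\|\le4\sigma\gamma\sqrt k,\qquad0.6\,\gamma\sigma\le\lambda^*\le0.75\,\gamma\sigma.$$
2. *Take any $x^0$ with $\|x^0\|_0\le M/\gamma^2$. If $\mu<1/B$, suppose also that $\|x^0-x^\natural\|\le B\sigma\sqrt M$. Then*
$$\|x^t-x^*\|\le\sigma(1-\mu/100)^{t-t_0}\quad\text{for all }t\ge t_0:=\frac C\mu\log\Big(N+\frac{\|x^0-x^\natural\|}\sigma\Big).$$

**Theorem 2.** *Let $1/B\le\mu\le1$, and suppose at least $k/2$ entries of $x^\natural$ have modulus at least $10\gamma\sigma$. Fix $x^0$ with $\|x^0\|_0\le M/\gamma^2$. With probability at least $\frac18e^{-CB^2L}-Ce^{-ck\gamma^2}$, there is exactly one proper fixed point, it is unstable, and the iterates do not converge.*

Since $k\gamma^2\ge\log N$ and $k\gamma^2=M/L$, the two theorems give a sharp condition.

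**Corollary 1.** *Fix $\mu\in(0,1]$, $B=1/\mu$ and $x^0=0$. Let $M\to\infty$ under (6), with signals as in Theorem 2. The probability of convergence tends to one if and only if $M/(k\gamma^2)\to\infty$. If $k\gamma^2\ge C_0\sqrt M$, the probability of non-convergence is $\exp(-\Theta(M/(k\gamma^2)))$.*

**Remark 2.** For $\gamma^2=C_0\log(eN/k)$, Theorem 1 needs $M\gtrsim k\log(eN/k)$, and the error has the minimax order [15]. The range $\mu\le1$ contains the range $\mu\le2/\|A\|^2$ of [1] with overwhelming probability. For $x^0=0$, the extra condition on small steps is a bound on the signal-to-noise ratio.

By scale equivariance we take $\sigma=1$ in the proofs. Write
$$E=I-A^TA,\quad f(x)=x+g(x),\quad\rho(x)=\sqrt{1+\|x-x^\natural\|^2/M},\quad q=1-\mu/100,\quad\ell=\lceil3/\mu\rceil.$$
Then $f(x)-f(x')=E(x-x')$. We choose a small absolute constant $\delta\le1/400$, then a large $C_1=C_1(B)$, and finally $C_0$. Put $K=\lceil C_1M/\gamma^2\rceil$. The constants in the deterministic Lemmas 2–5 do not depend on $\delta$.

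### A. Convergence to a Neighborhood

**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-Ce^{-ck\gamma^2}$ on which:*

- *(G1) Any $4K+1$ columns of $[A,\,w/\sqrt M]$ have a Gram matrix within $\delta$ of $I$ in spectral norm.*
- *(G2) $\|A_T^Tw\|\le0.1\gamma\sqrt{|T|}$ whenever $|T|\ge k$.*
- *(G3) If $x$ is $K$-sparse and $z$ agrees with $g(x)$ outside the support of $x$, then $0.62\rho(x)\le\operatorname{med}|z|\le0.73\rho(x)$.*
- *(G4) Every proper fixed point is $K/2$-sparse.*

*Proof.* By (6), $K\log(eN/K)\le2C_1M/C_0$, which is an arbitrarily small fraction of $M$. So (G1) is the usual restricted isometry bound [16], and it fails with probability at most $Ce^{-cM}$. For (G2) it suffices to treat $|T|=k$, by a chi-square tail bound and a union bound.

For (G3), fix $T\supseteq\operatorname{supp}x^\natural$ of size $2K\le N/200$, and condition on $(w,A_T)$. The slabs $\{a:|a^Tv|\le b\}$ with $v\in\operatorname{span}(w,A_T)$ have VC dimension $O(K)$. By the VC inequality [16], their frequencies among the remaining columns are all within $0.01$ of their probabilities, except with probability $Ce^{-cN}$. This survives a union bound over $T$.

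For $x$ supported in $T$, (G1) puts $\|y-Ax\|/\sqrt M$ within one percent of $\rho(x)$. A standard normal $Z$ has $\mathbb P(|Z|\le0.62/0.99)<0.47$ and $\mathbb P(|Z|\le0.73/1.01)>0.53$. This gives (G3).

For (G4), fix a type. The columns outside $\mathcal I\cup\{j_*\}\cup\operatorname{supp}x^\natural$ are independent of its candidate (4). If the candidate is a proper fixed point with $\lambda^*/\gamma<\theta\|r\|/\sqrt M$, then at least $N/4$ of these columns have $|A_j^Tr|<\theta\|r\|/\sqrt M$. This has probability at most $2^N\theta^{N/4}$, and there are at most $2N3^N$ types. For a small absolute $\theta$, no such fixed point exists, except with probability $e^{-N}$.

Then every $T\subseteq\mathcal I$ with $|T|\le K$ satisfies
$$|T|\lambda^{*2}=\|A_T^Tr\|^2\le2\|r\|^2\le2M\lambda^{*2}/(\theta\gamma)^2.$$
Taking $C_1\ge4/\theta^2$ gives (G4). ∎

We will use (G1) in the form
$$\|(Ev)_T\|\le\delta\|v\|\qquad\text{if }|T|\le2K\text{ and }\|v\|_0\le2K.\tag{7}$$
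In particular, at most $\|v\|^2/\theta^2$ entries of $|Ev|$ exceed $\theta$, provided this number is less than $K$.

The next lemma controls the support when the step size is small.

**Lemma 2.** *Assume (G1). Let $\bar x$ be $K$-sparse and $\bar\lambda>0$. Call $i$ stray at time $t$ if $x_i^t\neq0$, $x^t_i\bar x_i\le0$ and $\operatorname{sign}(x_i^t)f_i(\bar x)\le\frac23\bar\lambda$.*

*Let $1\le b-a\le\ell$. Suppose $x^a,\dots,x^{b-1}$ are $K$-sparse, lie within $D$ of $\bar x$, have thresholds at least $\bar\lambda$, and have successive differences of norm at most $\mu V$. Suppose also that $V\ge D$ and $2DV/\bar\lambda^2<K$. Then the number of stray indices at time $b$ is at most $2DV/\bar\lambda^2$ if $b-a=\ell$, and at most $2DV/\bar\lambda^2+\|x^a\|_0$ in any case.*

*Proof.* Put $e^t=E(x^t-\bar x)$. For $|T|\le K$, telescoping the squares and using (7) and $\mu\ell\le4$ gives
$$\sum_{i\in T}\max_{a\le t<b}(e_i^t)^2\le\delta^2D^2+\ell(\delta\mu V)(2\delta D)\le9\delta^2DV.$$
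So all but $DV/\bar\lambda^2$ indices have $|e_i^t|\le\bar\lambda/6$ throughout.

Suppose such an index is stray at time $b$, say with $x_i^b>0$. Then $f_i(x^t)\le\frac56\bar\lambda$, so $(x_i^{t+1})_+\le\big((1-\mu)(x_i^t)_+-\mu\bar\lambda/6\big)_+$. Hence
$$0<x_i^b\le(1-\mu)^{b-a}\big((x_i^a)_++\bar\lambda/6\big)-\bar\lambda/6.$$
This forces $x_i^a>0$. If $b-a=\ell$, it forces $x_i^a>\bar\lambda$, because $(1-\mu)^\ell\le1/20$. Since $\bar x_i\le0$, we then have $|x_i^a-\bar x_i|>\bar\lambda$, which holds for at most $D^2/\bar\lambda^2$ indices. ∎

**Definition 2.** A vector is *settled* if $\|x\|_0\le C_2k$ and $\|x-x^\natural\|\le4\gamma\sqrt k$. Here $C_2$ is an absolute constant determined by the next proof.

By (G3), the threshold at a settled vector lies in $[0.6\gamma,0.75\gamma]$.

**Lemma 3.** *On $\mathcal G$, every trajectory in part 2 of Theorem 1 is settled at all times after $C\mu^{-1}\log(N+\|x^0-x^\natural\|)$. A proper fixed point exists, and every proper fixed point is settled.*

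*Proof.* Of the sparsity of $x^0$, we use only $\|x^0\|_0\le K/2$. Let $S$ consist of $\operatorname{supp}x^\natural$ and the positions of the $k$ largest entries of $|A^Tw|$. Then $|A_i^Tw|\le0.1\gamma$ outside $S$.

Put $h^t=x^t-x^\natural$, $\rho_t=\rho(x^t)$ and $v=(1-\mu)h^t+\mu Eh^t$. If $x^t$ is $K$-sparse, then (G3) gives
$$|h_i^{t+1}|\le\begin{cases}(|v_i|-\mu\gamma\rho_t/2)_+,&i\notin S,\\ |v_i|+\mu|A_i^Tw|+0.73\mu\gamma\rho_t,&i\in S.\end{cases}\tag{8}$$
If $x^{t+1}$ is also $K$-sparse, then
$$\|h^{t+1}\|\le(1-\mu+\mu\delta)\|h^t\|+1.5\mu\gamma\sqrt k\,\rho_t\le(1-\mu/2)\|h^t\|+1.5\mu\gamma\sqrt k.\tag{9}$$
Each entry moves by at most $\mu(|g_i(x^t)|+\lambda_t)$. So if both iterates are $n$-sparse, with $k\le n\le K$, then
$$\|x^{t+1}-x^t\|\le C\mu\big(\|h^t\|+\gamma\rho_t\sqrt n\big).\tag{10}$$

We show by induction that all iterates are $K$-sparse.

- If $\mu\ge1/B$, then (7) and (8) leave at most $4B^2M/\gamma^2\le K/4$ nonzero entries of $x^{t+1}$ outside $S$.
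- Otherwise, (9) bounds all errors up to time $t$ by $D=2B\sqrt M$. Apply Lemma 2 with $\bar x=x^\natural$, $\bar\lambda=0.6\gamma$, $V=CB\gamma\sqrt K$, $b=t+1$ and $a=(b-\ell)_+$. Every nonzero entry outside $S$ is stray, and $2DV/\bar\lambda^2\le CB^2K/\sqrt{C_1}\le K/4$.

In both cases $\|x^{t+1}\|_0\le2k+K/4+K/2\le K$.

By (9), $\|h^t\|\le4\gamma\sqrt k$ after $C\mu^{-1}\log(2+\|h^0\|)$ steps. From then on, Lemma 2 and (10) improve any sparsity bound $n$, within $\ell$ steps, to $2k+C\sqrt{kn}\le C'k+n/2$. After $\lceil\log_2N\rceil$ rounds the iterates are settled.

Proper fixed points do not depend on $\mu$ and are $K/2$-sparse. Applying the above to their constant trajectories with $\mu=1$ shows that they are settled.

For existence, run ordinary ISTA from $x^\natural$ with $\mu=1$ and $\lambda_0=0.6\gamma$. Then (8) and (9) hold with $\rho_t$ replaced by $1$. Inductively, $\|h^t\|\le3\gamma\sqrt k$ and $\|x^t\|_0\le38k\le K$. By (7), successive differences contract by the factor $\delta$. The limit is a $K$-sparse LASSO solution, and (G3) gives $\gamma\operatorname{med}|g|>\lambda_0$ there. Proposition 1 applies. ∎

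### B. Response to Varying Thresholds

For a proper fixed point $x^*$, put
$$g^*=g(x^*),\qquad m=\lambda^*/\gamma,\qquad W=\{j:|g_j^*|\le\lambda^*/2\},\qquad J=W^c\supseteq\mathcal I.$$
On $\mathcal G$, every $j\in J\setminus(S\cup\mathcal I)$ has $|(E(x^*-x^\natural))_j|>0.2\gamma$. Hence, for an absolute constant $C_3$,
$$n:=|J|\le C_3k,\qquad\|A_J^TA_J-I\|\le\delta.\tag{11}$$

**Definition 3.** The *reduced iteration* $\tilde x^t$ is ISTA on the columns $A_J$, started at $x^*$, with step size $\mu$ and prescribed thresholds $\lambda_t$. We pad its iterates with zeros on $W$. Let $\mathcal D$ be the set of vectors $(\tilde x^t-x^*)/\Delta$, over all $t\ge0$, all $\Delta>0$, and all thresholds satisfying
$$|\lambda_i-\lambda^*|\le\min\{\lambda^*/4,\ \Delta q^{\,i-t}\}\qquad(i<t).$$

**Lemma 4.** *Under (11), every $d\in\mathcal D$ has $\|d\|\le C\sqrt n$. For $0<\varepsilon\le1$, the set $\mathcal D$ can be covered by $\exp(C\varepsilon^{-3/2})$ balls of radius $\varepsilon\sqrt n$.*

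*Proof.* A reduced step is Lipschitz in the state with constant $1-\mu+\mu\delta\le q^{50}$, and in the threshold with constant $\mu\sqrt n$. Resetting all but the last $\tau$ thresholds to $\lambda^*$ therefore moves $d$ by at most
$$\mu\sqrt n\sum_{i\ge\tau}q^{49i-1}\le Cq^{49\tau}\sqrt n.$$
Taking $\tau=0$ proves the first claim.

Now let $\tau$ be minimal with $q^{49\tau}\le\varepsilon$. Then $q^{-\tau}\le2\varepsilon^{-1/49}$ and $\mu\tau\le C\log(e/\varepsilon)$. Let $\mathcal P$ be the set of paths $d^t=\kappa(\tilde x^t-x^*)$, $0\le t\le\tau$, where $\kappa\ge4/\lambda^*$, $\lambda_t=\lambda^*+\xi_t/\kappa$ and $|\xi_t|\le1$. We use the norm $\max_t\|d^t\|$, which is at most $C\sqrt n$ on $\mathcal P$. Every element of $\mathcal D$ is within $C\varepsilon\sqrt n$ of $\theta d^\tau$ for some path and some $\theta\in[0,q^{-\tau}]$. So it suffices to cover $\mathcal P$.

Put $e^t=(I-A_J^TA_J)d^t$, and let $\operatorname{mid}$ denote the middle of three numbers. Coordinate $i$ obeys
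$$d_i^{t+1}=\operatorname{mid}\big\{(1-\mu)d_i^t+\mu(e_i^t-\xi_t-a_1),\ \ a_2,\ \ (1-\mu)d_i^t+\mu(e_i^t+\xi_t+a_3)\big\},\tag{12}$$
where $(a_1,a_2,a_3)=\kappa(\lambda^*-g_i^*,\,-x_i^*,\,\lambda^*+g_i^*)$.

For a prescribed input $e$ with $e^0=0$, let $\Phi(e,\xi,\kappa)$ be the solution of (12) with $d^0=0$. Changing the input to $e'$ changes $d_i^t$ by at most $\sum_{l<t}\mu(1-\mu)^{t-1-l}|e_i^l-e_i'^l|$. Thus $\Phi$ is $1$-Lipschitz in $e$. Put
$$V_i=1+\sum_{t<\tau}|e_i^{t+1}-e_i^t|.$$

*Dependence on $\kappa$.* We have $\operatorname{mid}\{-\mu a_1,a_2,\mu a_3\}=0$ and $|e_i^t\pm\xi_t|\le V_i$. By induction, $|d_i^t|\le V_i$.

Clipping $a_1,a_2,a_3$ to $[-2V_i,2V_i]$ does not change the solution. Indeed, if $a_1\ge2V_i$, then $a_2\ge0$. Inductively $d_i^t\le a_2$, and the first entry in (12) is the smallest, both before and after clipping. The case of $a_3$ is symmetric. Clipping $a_2$ has no effect because $|d_i^t|\le V_i$.

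Let $\chi(\kappa)\in\mathbb R^{3n}$ list the moduli of the clipped parameters. Each entry is nondecreasing in $\kappa$, and $\|\chi\|^2\le12\|V\|^2$. By (12),
$$\|\Phi(e,\xi,\kappa)-\Phi(e,\xi,\kappa')\|^2\le\|\chi(\kappa)-\chi(\kappa')\|^2\le\big|\|\chi(\kappa)\|^2-\|\chi(\kappa')\|^2\big|.\tag{13}$$

The clipped recursion also gives $|d_i^{t+1}-d_i^t|\le4\mu V_i(t)$, where $V(t)$ is defined like $V$ using only $e^0,\dots,e^t$. If $e$ is the input of a path in $\mathcal P$, then $\|V(t+1)\|\le(1+4\delta\mu)\|V(t)\|$. Therefore
$$\|V\|\le q^{-\tau}\sqrt n.\tag{14}$$

*Dependence on $\xi$.* Suppose $|\mu\sum_{l<t}(\xi_l-\xi'_l)|\le\zeta$ for all $t$. We claim that
$$|\Phi_i^t(e,\xi,\kappa)-\Phi_i^t(e,\xi',\kappa)|\le8\zeta V_i.\tag{15}$$
Undo the normalization. The scalar sequences $x^t$ and $x'^t$ solve $x^{t+1}=\operatorname{soft}((1-\mu)x^t+\mu f^t,\mu\lambda_t)$ with a common input $f^t=f_i(x^*)+e_i^t/\kappa$ and with thresholds $\lambda_t,\lambda_t'\ge\frac34\lambda^*$.

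Consider a maximal stretch of steps on which $x^{t+1}>x'^{t+1}$. A step may be labelled $+$ if $x^{t+1}>0$, and $-$ if $x'^{t+1}<0$. At least one label is always available. With the label $\pm$,
$$x^{t+1}-x'^{t+1}\le(1-\mu)(x^t-x'^t)\mp\mu(\lambda_t-\lambda'_t).$$
Keep each label for as long as it is available. By Abel summation, each run of one label contributes at most $2\zeta/\kappa$ to the difference.

It remains to count the runs. Take a run other than the first or last. Let it start at step $t_1$, and let the next run start at $t_2$. If its label is $-$, then $x^{t_1+1}\le0<x^{t_2+1}$, so $f^t>\frac34\lambda^*$ for some $t\in(t_1,t_2]$. If its label is $+$, the same argument for $x'$ gives $f^t<-\frac34\lambda^*$. The total variation of $f^t$ is at most $\lambda^*V_i/4$, so there are at most $3+V_i/6\le4V_i$ runs. Exchanging $x$ and $x'$ completes the proof of (15).

*Covering.* Fix $\bar d\in\mathcal P$ with input $\bar e$, and let $0<\zeta\le C$. The partial sums of $\mu\xi$ interpolate to $1$-Lipschitz functions on $[0,\mu\tau]$ that vanish at zero. At uniform accuracy $\zeta'$, such functions have log covering number at most $C(1+\mu\tau/\zeta')$. By (13)–(15), the family $\{\Phi(\bar e,\xi,\kappa)\}$ therefore has a $\zeta\sqrt n/8$-net of log-cardinality at most
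$$C(1+\mu\tau)q^{-\tau}/\zeta.\tag{16}$$

A path within $\zeta\sqrt n$ of $\bar d$ is within $\delta\zeta\sqrt n$ of this family. Hence all such paths are covered by that many balls of radius $\zeta\sqrt n/2$ with centers in $\mathcal P$. Halving the radius repeatedly and summing a geometric series shows that (16) also bounds the log covering number of $\mathcal P$ at radius $\zeta\sqrt n$.

Take $\zeta=\varepsilon q^\tau$ and a grid of mesh $\varepsilon$ for $\theta$. The total is at most $C\log(e/\varepsilon)\,\varepsilon^{-1-2/49}\le C\varepsilon^{-3/2}$. ∎

### C. Contraction of the Thresholds

**Definition 4.** The *gain* of $j\in W$ is $\beta_j=\sup_{d\in\mathcal D}|A_j^TAd|$. For $0<\eta\le1/4$, call $j\in W\setminus\{j_*\}$ *fast at scale $\eta$* if
$$\gamma\beta_j\ge\max\Big\{\frac14,\ \frac{\big||g_j^*|-m\big|}{\eta m}\Big\}.$$
Let $F(\eta)$ count the fast indices. Let $H_\pm(\eta)$ count the indices with $0<\pm(|g_j^*|-m)\le\eta m/4$. A proper fixed point satisfying (11) is *balanced* if
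$$\sum_{j\in W\setminus\{j_*\}}\beta_j^3\,\mathbf 1\{\beta_j>1\}\le k/\gamma^2,\tag{17}$$
$$H_\pm(\eta)\ge F(\eta)+\lfloor k\gamma^2\eta\rfloor\qquad\text{for both signs and all }0<\eta\le1/4.\tag{18}$$

Condition (17) makes the reduced iteration accurate. Condition (18) says that, at every scale, the entries near the median outnumber those that could displace it.

**Lemma 5.** *On $\mathcal G$, let $x^*$ be balanced with $\beta_{j_*}\le1$. Let $(x^i)$ be a trajectory of (3) consisting of settled vectors, and let $(\tilde x^i)$ be the reduced iteration with the same thresholds. Suppose*
$$Nq^t\le\eta\le1/4,\qquad|\lambda_i-\lambda^*|\le\eta q^{\,i-t}\lambda^*\quad(i<t).$$
*Then $\|x^t-x^*\|\le C\eta\gamma\sqrt k$, and:*

- *$\lambda_t\le(1+\frac34\eta)\lambda^*$ if $|g_{j_*}(\tilde x^t)|\le(1+\eta/2)m$;*
- *$\lambda_t\ge(1-\frac34\eta)\lambda^*$ if $|g_{j_*}(\tilde x^t)|\ge(1-\eta/2)m$.*

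*If $k\gamma^2\eta\ge2$, both bounds hold without the conditions on $g_{j_*}$.*

*Proof.* All vectors involved in (3) are settled, so $|\lambda_i-\lambda^*|\le\lambda^*/4$. Put $\eta_i=\min\{1/4,\eta q^{i-t}\}$. For $i\le t$ we have $(\tilde x^i-x^*)/(\eta_i\lambda^*)\in\mathcal D$, and hence
$$|g_j(\tilde x^i)-g_j^*|\le\eta_i\lambda^*\beta_j\qquad(j\in W).\tag{19}$$

A full ISTA step from $\tilde x^i$ differs from the reduced step only on $W$. There its entries have modulus $\mu(|g_j(\tilde x^i)|-\lambda_i)_+\le\mu\eta_i\lambda^*\beta_j\mathbf 1\{4\eta_i\beta_j>1\}$. By (7) and (17), the difference $v^i=x^i-\tilde x^i$ satisfies
$$\|v^{i+1}\|\le q^{50}\|v^i\|+2\mu\eta_i^{3/2}\sqrt k.$$
We have $\|v^0\|\le8\gamma\sqrt k$, $\gamma\le\sqrt N$, $q^t\le\eta/N$ and $q^\ell\ge0.96$. It follows that $t\ge\ell$ and
$$\|v^i\|\le C\eta^{3/2}\sqrt k,\qquad\|x^i-x^*\|\le C\eta\gamma\sqrt k\qquad(t-\ell\le i\le t).$$

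Apply Lemma 2 with $\bar x=x^*$, $\bar\lambda=\frac34\lambda^*$, $D=C\eta\gamma\sqrt k$ and, by (10), $V=C\gamma\sqrt k$. At most $Ck\eta$ indices are stray at time $t$. By (7), at most $Ck\eta$ indices have $|(Ev^t)_j|>\eta m/4$ or $|(E(x^t-x^*))_j|>\lambda^*/4$. Call all these indices exceptional. Their number is at most $k\gamma^2\eta/2$.

Put $z=x^t/\mu+g(x^t)$. A non-exceptional $j\in W$ has $x_j^t=0$ and $|z_j-g_j(\tilde x^t)|\le\eta m/4$. A non-exceptional $j\in J$ has $x_j^tg_j^*\ge0$, and so $|z_j|\ge|f_j(x^t)|\ge\lambda^*/4\ge2m$.

There are $R+H_+(\eta)$ indices with $|g_j^*|\le(1+\eta/4)m$. Each of them that is not fast has $|g_j(\tilde x^t)|\le(1+\eta/2)m$. This holds by assumption for $j_*$. Any other such entry, by (19), either moves by at most $\eta m/4$ or stays below $m$. After removing the fast and exceptional indices, (18) leaves at least $R$ entries with $|z_j|\le(1+\frac34\eta)m$. This is the upper bound.

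The lower bound follows in the same way from the $N-R+1+H_-(\eta)$ indices with $|g_j^*|\ge(1-\eta/4)m$. If $k\gamma^2\eta\ge2$, then (18) allows us to discard $j_*$ as well. ∎

**Proposition 3.** *On $\mathcal G$, a balanced fixed point with $\gamma\beta_{j_*}\le1/4$ satisfies both conclusions of Theorem 1.*

*Proof.* Restart the clock once the trajectory is settled. We claim that $|\lambda_t-\lambda^*|\le Nq^t\lambda^*$ for all $t$. This is immediate while $Nq^t\ge1/4$. Afterwards it follows by induction from Lemma 5 with $\eta=Nq^t$, whose conditions on $g_{j_*}$ hold by (19).

Thus $\|x^t-x^*\|\le CN^2q^t$. With Lemma 3 this gives the stated rate. Every proper fixed point is a settled constant trajectory, so it equals $x^*$. ∎

### D. Distribution of the Matrix at a Fixed Point

The threshold $\lambda^*$ depends on all columns of $A$, so the gains are not independent of it. We handle this by counting fixed points.

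The data $\omega=(\mathcal I,s,y,A_{\mathcal I},\lambda^*)$ determine $x^*$, $r$ and $h=x^*-x^\natural$ through (4). Call $\omega$ *admissible* if $x^*$ is settled with signs $s$, and
$$\|G-I\|\le\delta,\qquad0.6\le m\le0.75,\qquad M/2\le\|r\|^2\le2M.$$
On $\mathcal G$, every proper fixed point has admissible data. For a property $\mathcal E$, let $\nu(\mathcal E)$ be the expected number of proper fixed points that have admissible data and satisfy $\mathcal E$. There are at most $\exp(Ck\log(eN/k))$ relevant types. By (6) and Lemma 1,
$$\nu(\text{all})<\infty,\qquad\nu(\mathcal G^c)\le Ce^{-ck\gamma^2}.\tag{20}$$

In this subsection write $g=A^Tr$ and $A=rg^T/\|r\|^2+A^\perp$. Since $w=r+Ah$, the joint density of $(A,y)$ is proportional to
$$\exp\Big(-\frac{M\|g\|^2+(\|r\|^2+g^Th)^2}{2\|r\|^2}\Big)\cdot\exp\Big(-\frac M2\|A^\perp\|_F^2-\frac12\|A^\perp h\|^2\Big).\tag{21}$$
Define a law $\mathbb P_\omega$ for the columns outside $\mathcal I$ as follows. The entries $g_j$ have density proportional to the first factor, with respect to surface measure on $\{\|g\|_\infty\le\lambda^*,\ \operatorname{med}|g|=m\}$. Independently, the columns $A_j^\perp\in r^\perp$ have the Gaussian law given by the second factor. Call $j\notin\mathcal I$ *null* if $h_j=0$. At most $k$ indices outside $\mathcal I$ are not null.

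**Lemma 6.** *Let $\Theta=|1-\gamma\epsilon A_{j_*}^Tu|$. There is a measure $\pi$ on admissible data such that, for every $\mathcal E$,*
$$\nu(\mathcal E)=\int\mathbb E_\omega[\Theta\mathbf 1_{\mathcal E}]\,\pi(d\omega).\tag{22}$$
*Under every $\mathbb P_\omega$ the following hold.*

- *(a) Given $j_*$, for any set $T$ disjoint from $\mathcal I\cup\{j_*\}$, the density of $g_T$ on $[-\lambda^*/2,\lambda^*/2]^T$ is at most $\prod_{j\in T}Ce^{6|g_j|-|h_j|/2}$.*
- *(b) $\mathbb P_\omega(j_*=j)\le Ce^{-|h_j|/2}/N$.*
- *(c) Each of $H_\pm(\eta)$ stochastically dominates a binomial variable with mean at least $cN\eta$.*
- *(d) $\mathbb E_\omega\Theta\ge1/4$ and $\mathbb E_\omega\Theta^2\le C$.*

*Proof.* Fix a type and $(y,A_{\mathcal I})$. Almost surely $p\ne0$, and $p\perp u$. Use the last equation of (4) to replace the component of $A_{j_*}$ along $p$ by the variable $\lambda^*$. The Jacobian is $\Theta/(\gamma\|p\|)$. At fixed $\lambda^*$, the other components parametrize the hyperplane $g_{j_*}=\epsilon m$ with area factor $\|r\|/\|p\|$. Thus
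$$dA_{j_*}=\frac{\Theta}{\gamma\|r\|}\,d\lambda^*\,dA_{j_*}^\perp.$$
By Proposition 1, the candidate is a fixed point exactly when $\|g\|_\infty\le\lambda^*$ and $\operatorname{med}|g|=m$. Summing over types gives (22).

As a function of one $g_j$, the first factor of (21) is proportional to $\exp(-\alpha g_j^2/2-\alpha'h_jg_j)$. Here $\alpha\le3$, and $\alpha'=1+\sum_{i\ne j}g_ih_i/\|r\|^2\ge1/2$ because $\lambda^*\|h\|_1\le CM/L$. Compare its value at $g_j$ with its values at distances between $1$ and $2$ in the direction of $-h_j$. This shows that its normalization on $[-\lambda^*,\lambda^*]$ is at most
$$Ce^{6|g_j|-|h_j|/2}\qquad\text{for }|g_j|\le\lambda^*/2.\tag{23}$$

We now include the median constraint. Without it, the null entries are independent truncated $\mathcal N(0,\|r\|^2/M)$ variables. Each has modulus below $m$ with a probability $\theta\in[c,1-c]$. Integrating out the $N'$ null entries other than $j_*$ gives the weight
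$$\binom{N'}{l}\theta^l(1-\theta)^{N'-l},$$
where $l$ is $R-1$ minus the number of non-null entries with modulus below $m$. Both $N-N'$ and $|l-N/2|$ are at most $Ck$. Changing $N'$ or $l$ by one therefore changes the weight by a bounded factor.

So (23) still bounds the density of each non-null entry, given $j_*$ and the other non-null entries. Now condition on $j_*$, on all non-null entries, and on which entries have modulus below $m$. The remaining null entries are then independent, with densities at most $C$. Successive conditioning proves (a).

Under the same conditioning, at least $N/3$ null entries lie on each side of $m$. Each falls in the window counted by $H_\pm(\eta)$ with probability at least $c\eta$. This proves (c).

The null density at $\pm m$ is at least $c$. By (23) and the bounded weight ratios, index $j$ is the median at most $Ce^{-|h_j|/2}$ times as often as a given null index. The null indices are exchangeable, and there are at least $N/2$ of them. This proves (b).

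Finally, $\|u\|^2\le Ck$ and $r^Tu=\lambda^*\|u\|^2$. Given $g$, the variable $\gamma A_{j_*}^Tu$ is therefore Gaussian, with variance at most $C/L$ and mean of modulus at most $C(1+|h_{j_*}|)/L$. By (b), $\mathbb E_\omega h_{j_*}^2\le C$, and $j_*$ is null with probability at least $1/2$. This proves (d). ∎

By (22), (d) and the Cauchy–Schwarz inequality,
$$\nu(\mathcal E)\le C\,\nu(\text{all})\,\sup_\omega\mathbb P_\omega(\mathcal E)^{1/2}.\tag{24}$$

**Lemma 7.** *For every admissible $\omega$, the $\mathbb P_\omega$-probability that (11) holds but one of (17), (18) and $\gamma\beta_{j_*}\le1/4$ fails is at most $Ce^{-cL}$.*

*Proof.* Condition on $(g,A_J)$, which determine (11) and $\mathcal D$. All events below are intersected with (11).

By (21), $A_W^\perp$ is Gaussian with covariance at most $I/M$. Its column $j$ has mean $-h_jA_J^\perp h_J/(M+\|h_W\|^2)$. Let $\Xi_j$ be the centered column. For $d\in\mathcal D$, both $|r^TAd|$ and $\|A_Jh_J\|\,\|Ad\|$ are at most $C\gamma k$. Therefore
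$$\gamma\beta_j\le\frac{C(|g_j|+|h_j|)}L+\frac{Z_j}{\sqrt L},\qquad Z_j=\sqrt{M/k}\,\sup_{d\in\mathcal D}|\Xi_j^TAd|.\tag{25}$$

Suppose first that $\Xi_j\sim\mathcal N(0,I/M)$. Dudley's inequality [16] and Lemma 4 give $\mathbb EZ_j\le C\int_0^C\varepsilon^{-3/4}d\varepsilon\le C$. Gaussian concentration then gives $\mathbb Ee^{cZ_j^2}\le2$. The actual columns can be made independent with this law by adding an independent centered Gaussian matrix. By Jensen's inequality, $\mathbb E\exp(c\sum_{j\in T}Z_j^2)\le2^{|T|}$ for every $T\subseteq W$.

It follows that, for any numbers $b_j\ge1/4$,
$$\mathbb P_\omega\big(\gamma\beta_j\ge b_j\text{ for all }j\in T\mid g,A_J\big)\le\prod_{j\in T}2e^{(|g_j|+|h_j|)/2-cLb_j}.\tag{26}$$
Indeed, if the first term of (25) is at least $b_j/2$, the corresponding factor is at least one. For every other $j$ the event requires $Z_j\ge\sqrt L\,b_j/2$.

*The median column.* Combining (26) with Lemma 6(b) gives $\mathbb P_\omega(\gamma\beta_{j_*}>1/4)\le Ce^{-cL}$.

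*Condition (17).* Let $b\ge1$, and consider the event that $j\in W\setminus\{j_*\}$ and $\beta_j\ge b$. For null $j$ its probability is at most $2e^{-cL\gamma^2b^2}$, by (25). For other $j$ it is at most $Ce^{-cL\gamma b}$, by (26) and Lemma 6(a). Since $N\le ke^{\gamma^2}$, the sum in (17) has expectation at most
$$CNe^{-cL\gamma^2}+Cke^{-cL\gamma}\le Ce^{-c'L}k/\gamma^2.$$
Markov's inequality applies.

*Condition (18).* In the product of (26) and the density in Lemma 6(a), the factors involving $h_j$ cancel. So $l$ given indices are all fast at scale $\eta$ with probability at most
$$\Big(C\int\exp\Big(7|z|-cL\max\Big\{\frac14,\frac{||z|-m|}{\eta m}\Big\}\Big)dz\Big)^l\le(C\eta e^{-c'L})^l.$$
A union bound gives $\mathbb P_\omega(F(\eta)\ge l)\le(CN\eta e^{-cL}/l)^l$.

Suppose (18) fails at $\eta$. Set $l=1+\min_\pm H_\pm(\eta)$ and $\bar\eta_l=\min\{1/4,\,Ll/(4N)\}$. There are two cases.

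- If $\eta\le\bar\eta_l$, then $k\gamma^2\eta\le l/4$, so $F(\bar\eta_l)\ge\lceil l/2\rceil$. For fixed $l$, this has probability at most $(CLe^{-cL})^{\lceil l/2\rceil}$.
- If $\eta>\bar\eta_l$, then $\bar\eta_l=Ll/(4N)$ and $\min_\pm H_\pm(\bar\eta_l)<l$. By Lemma 6(c) and Chernoff's bound, this has probability at most $2e^{-cLl}$.

The sum over $l\ge1$ is at most $Ce^{-cL}$. ∎

### E. Global Linear Convergence

*Proof of Theorem 1.* Call a fixed point *good* if it is balanced and $\gamma\beta_{j_*}\le1/4$. Since (11) holds on $\mathcal G$, Lemma 7 and (24) give
$$\nu(\mathcal G,\text{ not good})\le Ce^{-cL}\nu(\text{all}).$$
On $\mathcal G$, a good fixed point is the only proper one, by Proposition 3. Hence $\nu(\mathcal G,\text{ good})\le1$. With (20),
$$\nu(\text{all})\le1+Ce^{-cL}\nu(\text{all})+Ce^{-ck\gamma^2}.$$
So $\nu(\text{all})\le4$, and $\nu(\mathcal G,\text{ not good})\le Ce^{-cL}$.

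On $\mathcal G$ a proper fixed point exists, by Lemma 3. It is therefore good except with probability $Ce^{-cL}$, and Proposition 3 completes the proof. ∎

### F. Non-convergence

We keep the other columns balanced and make the median column overcorrect each change of the threshold.

*Proof of Theorem 2.* For admissible data, $\|h\|\le4\gamma\sqrt k$. So at least $k/4$ entries of $x^*$ have modulus at least $2\gamma$.

Let $\mathcal B$ be the property that $x^*$ is balanced and $j_*$ is null. By the preceding proof, Lemma 6(b) and (24),
$$\nu(\mathcal B)\ge3/4-C\sqrt{k/N}\ge1/2.$$
Under $\mathbb P_\omega$, condition on everything except $A_{j_*}^\perp$. This determines whether $\mathcal B$ holds. On $\mathcal B$, the column $A_{j_*}^\perp$ is $\mathcal N(0,I/M)$ on $r^\perp$, and the conditional mean of $\Theta$ is at most $2$.

Add to $\mathcal D$ the two vectors $G^{-1}s$ and $(2I-\mu G)^{-1}s$, padded with zeros, and call the result $\mathcal D'$. By the bound on $\mathbb EZ_j$ in Lemma 7, the symmetric set
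$$\mathcal K=\{a\perp r:\ \gamma|a^TAd|\le1\text{ for all }d\in\mathcal D'\}$$
has Gaussian measure at least $1/2$. Put $\Lambda=100B$, and let $\mathcal U$ be the event
$$\epsilon A_{j_*}^\perp+\frac{\Lambda}{\gamma k}A_{\mathcal I}^\perp s\in\mathcal K.$$
Shifting a symmetric set by $v$ multiplies its $\mathcal N(0,I/M)$ measure by at least $e^{-M\|v\|^2/2}$. So $\mathcal U$ has conditional probability at least $\frac12e^{-CB^2L}$.

On $\mathcal B\cap\mathcal U$, for all $d\in\mathcal D'$,
$$\Big|\gamma\epsilon A_{j_*}^TAd+\frac\Lambda k\,s^Td_{\mathcal I}\Big|\le1+C\Lambda/L+C\delta\Lambda\le\Lambda/20.\tag{27}$$
The three terms come from $\mathcal K$, from the components along $r$, and from (11). The last inequality holds once $\delta$ is small. In particular, $\beta_{j_*}\le C\Lambda/\gamma\le1$.

*Instability.* Both added vectors satisfy $s^Td_{\mathcal I}\ge|\mathcal I|/2\ge k/8$. For them, (27) gives $\gamma\epsilon A_{j_*}^TAd\le-7B$. The first vector yields $\Theta\ge1$. The second yields, by (5),
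$$\det(I+Q)=\det(2I-\mu G)\,\big(1+\mu\gamma\epsilon A_{j_*}^TA_{\mathcal I}(2I-\mu G)^{-1}s\big)<0.$$
So $Q$ has a real eigenvalue below $-1$. From (22) and (20),
$$\nu(\mathcal B\cap\mathcal U\cap\mathcal G)\ge\tfrac18e^{-CB^2L}-Ce^{-ck\gamma^2}.\tag{28}$$

*Uniqueness.* On this event, suppose another proper fixed point exists. It is settled, and LASSO solutions are unique. So its threshold is $\lambda'=(1\pm\eta)\lambda^*$ with $0<\eta\le1/4$.

The reduced iteration with constant threshold $\lambda'$ converges to a vector $\tilde x$ with $\tilde x_J=\operatorname{soft}(f(\tilde x)_J,\lambda')$. By (11), $\tilde x_J$ is within $C\delta\eta\lambda^*\sqrt k$ of $\operatorname{soft}(f(x^*)_J,\lambda')$. In the latter vector, every active entry of $x^*$ has moved in the direction $\mp s_i$, and at least $k/4$ of them have moved by $\eta\lambda^*$.

For large $t$, the vector $d=(\tilde x^t-x^*)/(\eta\lambda^*)\in\mathcal D$ therefore has $\mp s^Td_{\mathcal I}\ge k/8$. By (27),
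$$\epsilon g_{j_*}(\tilde x^t)=m(1\mp\eta b)\qquad\text{with }0\le b\le C\Lambda.$$
Apply Lemma 5 to the constant trajectory at the second fixed point.

- If $\lambda'=(1-\eta)\lambda^*$, then $|g_{j_*}(\tilde x^t)|\ge m$. Hence $\lambda'\ge(1-\frac34\eta)\lambda^*$.
- If $\lambda'=(1+\eta)\lambda^*$, then either $|g_{j_*}(\tilde x^t)|\le m$, or $\eta b>2$ and so $k\gamma^2\eta\ge2$. Hence $\lambda'\le(1+\frac34\eta)\lambda^*$.

Both cases are contradictions. The count in (28) is thus at most one for each $(A,y)$, so (28) is a lower bound on a probability.

On $\mathcal G$ the iterates become settled. Since the map (3) is continuous, any limit would be a proper fixed point, and hence the unstable point $x^*$. Proposition 2 excludes this almost surely. ∎

**Remark 3.** The failure occurs inside $\mathcal G$. Restricted isometry with a small fixed constant therefore cannot guarantee convergence. Even in this case, Lemma 3 shows that the iterates eventually stay within $4\sigma\gamma\sqrt k$ of the signal.

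## IV. Conclusion & Future Work

For Gaussian matrices under (6), the adaptive ISTA with the MAD selects a single LASSO solution and converges to it linearly, outside an event of small probability. For a fixed step size and sufficiently strong signals, that probability vanishes exactly when $M/(k\gamma^2)\to\infty$.

Three questions remain open.

1. Our constant $C_0$ is large, so the small values of $\gamma$ used in the experiments of [1] are not covered.
2. The constant $C_0$ is uniform when either $1/\mu$ or the signal-to-noise ratio is bounded. We do not know whether it can be uniform in both at once.
3. Proposition 3 is deterministic. Verifying analogous hypotheses for structured matrices would need a replacement for Lemmas 1, 6 and 7.
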